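# Priors for Consistent Model Selection by the Multivariate Hyvärinen Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hyvärinen score of a Bayesian marginal density depends neither on the normalising constant of the prior nor on the ordering of the data, but under the usual priors it selects inconsistently between nested models. For a replicated normal linear model we find all the priors, proper or improper, under which it is consistent. They are of two opposite kinds: extremely sparse near the smaller model, or extremely concentrated there. We also find the sharp decay rate needed for almost sure consistency, and extend the main dichotomy to regular parametric models.

## 1 Introduction

Dawid and Musio (2015a) found that the multivariate Hyvärinen score, used with a flat prior, is an inconsistent model selection criterion. Their remedy was to keep the prior and apply the score prequentially. Here we keep the multivariate score, and ask which priors make it consistent.

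The answer is governed by the order to which the prior vanishes at the smaller model. Infinite order always works. Order zero works exactly when a monotonicity condition holds. Nothing else works (Theorem 5.1). For almost sure consistency, the prior mass within distance $r$ of the smaller model must be at most $r^{(4-o(1))\log\log(1/r)}$, and the constant 4 is sharp (Theorem 6.2).

## 2 Model Selection by the Multivariate Score

Let the model $M_0$ be obtained from $M_1$ by setting a parameter $\theta\in\mathbb R^d$ to zero. Each model, with its prior, gives the data $X^n=(X_1,\dots,X_n)$ a possibly improper marginal distribution $Q_j$. The score of Hyvärinen (2005), for a distribution $Q$ with density $q$, is
$$S_H(x,Q)=2\Delta\log q(x)+|\nabla\log q(x)|^2 .$$
The *multivariate score* selects $M_1$ when
$$H_n:=S_H(X^n,Q_1)-S_H(X^n,Q_0)$$
is negative. We call it *consistent* if $\Pr(H_n<0)\to0$ under $M_0$, and *almost surely consistent* if, under $M_0$, with probability 1 only finitely many $H_n$ are negative. Behaviour under $M_1$ is much simpler: see Remark 5.1.

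For linear models with known variance and flat priors, Dawid and Musio (2015a, Section 8.1) showed that this rule coincides with AIC. They also showed inconsistency when the variance is unknown. In their rejoinder (2015b) they were puzzled by simulations of Grazian et al. (2015) that appeared to show consistency. Shao et al. (2019), who proved consistency of the prequential score for non-nested models, describe the prequential form as necessary for consistency.

Priors that vanish at the smaller model, known as *non-local* priors, were introduced by Johnson and Rossell (2010) to speed up the convergence of the Bayes factor. Jewson and Rossell (2022) use them in a different Hyvärinen criterion, which integrates an exponentiated score against the prior. For $H_n$ we shall see that non-locality is neither necessary nor sufficient.

## 3 The Order of a Prior

By a *prior* for $\theta$ we mean any non-zero Borel measure $\Pi$ with $\Pi(\{0\})=0$ and
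$$B(t):=\int e^{-t|\theta|^2/2}\,\Pi(d\theta)<\infty\qquad(t>0).$$
Write $F(r)=\Pi(|\theta|\le r)$. Let $\nu_t$ be the image of $\Pi/B(t)$ under $\theta\mapsto u=\sqrt t\,\theta$, and define the *order function*
$$\kappa(t):=-\frac{2tB'(t)}{B(t)}=\int|u|^2e^{-|u|^2/2}\,\nu_t(du).$$
We say that $\Pi$ has *infinite order* if $\kappa(t)\to\infty$ as $t\to\infty$, and *order zero* if $\kappa(t)\to0$. All other priors, including those for which $\kappa$ oscillates, are *intermediate*. A density asymptotic to a multiple of $|\theta|^a$ at the origin, with $a>-d$, gives $\kappa\to a+d$.

Since $B$ is log-convex, $\kappa(t)/t$ is non-increasing. Also
$$\int e^{-\lambda|u|^2/2}\,d\nu_t=\frac{B(\lambda t)}{B(t)}=\exp\Big\{-\frac12\int_t^{\lambda t}\kappa(s)\frac{ds}s\Big\}.\tag{1}$$
Hence, for $\lambda>1$,
$$(1-\lambda^{-1})\,\kappa(\lambda t)\le2\log\frac{B(t)}{B(\lambda t)}\le(\lambda-1)\,\kappa(t).\tag{2}$$
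So the order is infinite if and only if $B(\lambda t)/B(t)\to0$, and zero if and only if $B(\lambda t)/B(t)\to1$, for one (equivalently, every) $\lambda>1$. An invertible linear change of $\theta$ replaces $B(t)$ by a function lying between $B(Ct)$ and $B(ct)$, and so preserves the classification. Here and below, unspecified $c,C$ denote positive constants.

A sufficient condition for infinite order is $F(r)/F(2r)\to0$, since then $\nu_t$ tends to zero on every ball. For order zero, the probability measure $e^{-|u|^2/2}\nu_t(du)$ concentrates at the origin, so that
$$F(\lambda r)/B(r^{-2})\to1\qquad(r\to0,\ \lambda>0).\tag{3}$$
Thus $F$ is then slowly varying. Conversely, slow variation of $F$ at 0 implies that of its Laplace transform $B$ at infinity (Bingham et al., 1987, Section 1.7), and hence order zero.

An intermediate prior has a non-trivial scaling limit, essentially a tangent measure in the sense of Preiss (1987).

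**Lemma 3.1.** *Let $\Pi$ be intermediate and $K\ge3$ an integer. There are integers $n_j\to\infty$ such that $\int e^{-|u|^2/2K}d\nu_{n_j}$ is bounded and $\nu_{n_j}$ converges vaguely to a measure $\nu$ that is not concentrated at $0$.*

*Proof.* Put $a_k=\kappa(K^k)$. On $[K^k,K^{k+1}]$ we have $a_{k+1}/K\le\kappa\le Ka_k$, so $a_k$ tends to neither $0$ nor $\infty$. Choose $c<C$ such that $a_k\ge c$ infinitely often and $a_k\le C$ infinitely often. Then infinitely many $k$ satisfy both $a_k\le C$ and $a_{k+1}\ge c$. This is clear if $a_k\ge c$ eventually, and otherwise we can use the upcrossings of the level $c$.

For such $k$ take $n=K^{k+1}$. The required bound follows from (1) and (2), and yields a vaguely convergent subsequence. Integrals of continuous functions that are $o(e^{-|u|^2/2K})$ then converge. In particular $\int|u|^2e^{-|u|^2/2}d\nu\ge c$. ∎

## 4 Multivariate Normal Mean

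Suppose $z\sim\mathcal N(u,I)$, and give $u$ a non-zero prior measure $\nu$ with $\int e^{-|u|^2/6}d\nu<\infty$. Let $\phi$ be the standard normal density, and put
$$g_z(u)=e^{z\cdot u-|u|^2/2},\qquad L(z)=\int g_z\,d\nu .$$
The marginal density is $\phi L$. The posterior, whose expectation we denote by $\mathrm E_z$, has mean $\mu=\nabla\log L$ and dispersion matrix $\Sigma=\nabla^2\log L$.

The Hyvärinen score of $\phi L$ exceeds that of $\phi$ by
$$h(z)=|\mu|^2-2z\cdot\mu+2\operatorname{tr}\Sigma .\tag{4}$$
This is also the difference between the unbiased risk estimates of Stein (1981) for the estimators $\mu$ and $0$; see Ghosh et al. (2025) for this connection and its history. Since $h=\mathrm E_z|u-z|^2+\operatorname{tr}\Sigma-|z|^2$,
$$\mathrm E_z|u-z|^2-|z|^2\le h(z)\le2\,\mathrm E_z|u-z|^2-|z|^2.\tag{5}$$

More generally, for a positive definite matrix $J$, put
$$h_J=\mu^{\mathsf T}J\mu-2z^{\mathsf T}J\mu+2\operatorname{tr}J\Sigma .$$
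We have $\operatorname{tr}J\Sigma=\operatorname{div}(J\mu)$ and $\nabla\log(\phi L^p)=p\mu-z$. Integration by parts therefore gives, for Lipschitz $f$ of compact support,
$$\int fh_J\,\phi L^p=(1-2p)\int f\,\mu^{\mathsf T}J\mu\,\phi L^p-2\int(\nabla f)^{\mathsf T}J\mu\,\phi L^p.\tag{6}$$
The case $p=\frac12$, $f=1$ says that the score difference averages to zero under the geometric mean of the two marginal densities. This is the source of the inconsistency.

**Lemma 4.1.** *If $\nu$ is not concentrated at $0$, then $h_J<0$ on a non-empty open set.*

*Proof.* Completing the square gives $L(z)\le Ce^{3|z|^2/4}$, while $L(z)\ge ce^{-C|z|}$. In the same way $\mathrm E_ze^{|u|^2/6}\le Ce^{C|z|^2}$, so $\mathrm E_z|u|^2\le C(1+|z|^2)$ by Jensen's inequality. Hence (6) extends to $f=1$ for $0\le p\le\frac12$.

If $h_J\ge0$ everywhere, the case $p=\frac12$ gives $h_J\equiv0$. The case $p=0$ then gives $\mu\equiv0$, whence $\Sigma\equiv0$ and $\nu$ is concentrated at $0$. Finally, $h_J$ is continuous. ∎

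## 5 Linear Model: Variance Known

Let $Y_1,Y_2,\dots$ be independent replicates of
$$Y\sim\mathcal N_k(X_0\beta+X\theta,\ \sigma^2I),\tag{7}$$
where $\sigma^2$ is known and $(X_0,X)$ has full column rank. In both models $\beta$ has a flat prior, and in $M_1$ the parameter $\theta$ independently has prior $\Pi$. After a linear reparametrisation, $X_0^{\mathsf T}X=0$ and $X^{\mathsf T}X=\sigma^2I$.

Put $Z_n=\sqrt n\,\hat\theta_n$, where $\hat\theta_n$ is the least squares estimate. Write $L_t,h_t$ for the functions of Section 4 with $\nu=\nu_t$. The ratio of the marginal densities is $B(n)L_n(Z_n)$, and the components of $\sigma Z_n$ are orthonormal coordinates of the data. Hence
$$\sigma^2H_n=h_n(Z_n),$$
where $Z_n\sim\mathcal N(0,I)$ under $M_0$.

For smooth $f$ define
$$T_tf:=-\int u\cdot\nabla f(u)\,\nu_t(du)=-\frac{2t}{B(t)}\frac d{dt}\int f(\sqrt t\,\theta)\,\Pi(d\theta).$$
Call $\Pi$ *asymptotically monotone* if
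$$\liminf_{t\to\infty}\frac{T_tf}{\kappa(t)}\ge0\quad\text{for every non-negative }f\in C_c^\infty(\mathbb R^d).\tag{8}$$
That is, to leading order, shrinking a test function towards the origin does not increase its prior integral.

**Theorem 5.1.** *In the model (7), the multivariate score is consistent if and only if either*

1. *$\Pi$ has infinite order; or*
2. *$\Pi$ has order zero and is asymptotically monotone.*

We prove this by taking the three classes of prior in turn.

**Remark 5.1.** Suppose the true $\theta$ is non-zero and lies in the support of $\Pi$. The posterior is proportional to $e^{-n|\theta'-\hat\theta_n|^2/2}\Pi(d\theta')$, whose total mass is almost surely $e^{-o(n)}$. So $\mathrm E_z|u-z|^2=o(n)$ at $z=Z_n$, and (5) gives $\sigma^2H_n/n\to-|\theta|^2$ almost surely. For priors of full support, Theorem 5.1 thus characterises consistency at all parameter values.

### 5.1 Infinite Order

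We have $e^{-|z|^2/2}e^{-|u|^2}\le g_z(u)\le e^{|z|^2/2}$. By (1), $\nu_n(|u|\le R)\le e^{2R^2}B(4n)/B(n)$. The posterior probability that $|u|\le R$ is therefore at most
$$e^{|z|^2+2R^2}B(4n)/B(2n)\to0 .$$
By (5),
$$h_n\to\infty\quad\text{uniformly on bounded sets},\tag{9}$$
and the score is consistent.

### 5.2 Intermediate Priors

Apply Lemma 3.1 with $K=3$. Then $h_{n_j}$ converges pointwise to the function $h$ belonging to $\nu$. By Fatou's lemma and Lemma 4.1,
$$\liminf_j\Pr(H_{n_j}<0)\ge\int_{h<0}\phi>0 .$$

### 5.3 Order Zero

Since $-u\cdot\nabla g_z=(|u|^2-z\cdot u)g_z$, formula (4) can be written
$$h_t(z)=\frac{2\,T_tg_z}{L_t(z)}-\frac{|\nabla L_t(z)|^2}{L_t(z)^2}.\tag{10}$$
We shall also use the scaling relation
$$T_t\{f(\lambda\,\cdot)\}=\frac{B(\lambda^2t)}{B(t)}\,T_{\lambda^2t}f.\tag{11}$$

Put $m_t=\int ue^{-|u|^2/2}d\nu_t$, $N_t=\kappa(t)+|m_t|$ and $\|f\|=\sup_ue^{|u|^2}(|\nabla f|+|\nabla^2f|)$. The function $e^{|u|^2/2}\nabla f$ has Lipschitz constant at most $C\|f\|$. Hence
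$$|T_tf+m_t\cdot\nabla f(0)|\le C\|f\|\,\kappa(t),\qquad|T_tf|\le C\|f\|\,N_t.\tag{12}$$
Consider the apparently weaker form of (8),
$$\liminf_{t\to\infty}T_tf/N_t\ge0\quad\text{for every non-negative }f\in C_c^\infty.\tag{13}$$
This implies $m_t=O(\kappa(t))$. For otherwise, along some sequence, $\kappa(t)/N_t\to0$ and $m_t/N_t$ tends to a unit vector $e$. Taking $\nabla f(0)=e$ in (12) then gives $T_tf/N_t\to-1$. So (8) and (13) are equivalent.

#### 5.3.1 Necessity

Assume consistency. Fix a non-negative $f\in C_c^\infty$, and let
$$f_\lambda(u)=\lambda^d\int f(a)\,\phi(\lambda(u-a))\,da .$$
Then $\|f_\lambda-f\|\to0$ as $\lambda\to\infty$. Fix $\lambda_0\ge2$, and for each large $t$ choose $\lambda\in[\lambda_0,\lambda_0+1]$ such that $n=\lambda^2t$ is an integer.

Now $\phi(\lambda(u-a))=\phi(\lambda a)\,g_{\lambda a}(\lambda u)$. By (10) and (11), $T_t\{\phi(\lambda(\cdot-a))\}$ is non-negative unless $h_n(\lambda a)<0$. By consistency, the exceptional $a$ in the support of $f$ form a set whose Lebesgue measure tends to zero. For those $a$, (12) gives the lower bound $-C(\lambda_0,f)N_t$. Integrating over $a$ gives $T_tf_\lambda\ge-o(N_t)$, so
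$$\liminf_{t\to\infty}T_tf/N_t\ge-C\sup_{\lambda\ge\lambda_0}\|f_\lambda-f\|.$$
Letting $\lambda_0\to\infty$ yields (13), and hence (8).

#### 5.3.2 Sufficiency

Assume order zero and (8). Fix $z$, on which the constants may now depend, and put $U_t=\int|u|^2g_z\,d\nu_t>0$. From $ce^{-|u|^2}\le g_z\le Ce^{-|u|^2/4}$ and the slow variation of $B$ we have, for large $t$,
$$c\,\kappa(2t)\le U_t\le C\kappa(t/2)\to0,\qquad c\le L_t(z)\le C.$$
Moreover $|u|\,|g_z-e^{-|u|^2}|\le C|u|^2g_z$, and $\int ue^{-|u|^2}d\nu_t=O(|m_{2t}|)=O(\kappa(2t))$. Therefore $\nabla L_t(z)=O(U_t)$. In view of (10), it is enough to prove $T_tg_z\ge cU_t$ for large $t$.

Take a ball $\mathcal B$, centred at $0$, that contains $\{g_z\ge\frac12\}$. Take a radial, non-increasing $\chi\in C_c^\infty$ with $-u\cdot\nabla\chi\ge|u|^2$ on $\mathcal B$. Let $\delta\in(0,\frac12)$ be smaller than the minimum of $g_z$ on the support of $\chi$. Let $\psi$ be smooth, with $\psi(0)=0$, $\psi'=1$ on $[0,\delta]$, $0<\psi'<1$ on $(\delta,1)$, and $\psi'=0$ on $[1,\infty)$. For small $\epsilon>0$ the function
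$$f=g_z-\psi(g_z)-\epsilon\chi$$
is smooth, non-negative and of compact support.

Wherever $g_z<1$ we have $|u|^2-z\cdot u\ge|u|^2/2$. So
$$-u\cdot\nabla(g_z-f)\ge\tfrac12\psi'(g_z)|u|^2g_z+\epsilon|u|^21_{\mathcal B}\ge c|u|^2g_z,$$
which gives $T_t(g_z-f)\ge cU_t$. By (11) and (8), $T_tf\ge-o(\kappa(2t))\ge-o(U_t)$. Adding these proves the claim.

Thus, for each $z$, $h_n(z)>0$ for all large $n$. Dominated convergence gives consistency, and completes the proof of Theorem 5.1. ∎

### 5.4 Examples

**Non-local priors.** Take $d=1$. The moment prior of Johnson and Rossell (2010), with density behaving like $\theta^2$ at the origin, is intermediate. Its limiting marginal density for $z$ is proportional to $1+z^2$, so
$$h_n(z)\to\frac4{(1+z^2)^2}+2-z^2 .$$
The limiting error probability is about 0.125, compared with 0.157 for AIC. Their inverse moment prior, proportional to $\theta^{-2}e^{-1/\theta^2}$, has infinite order and gives consistency.

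**Concentrated priors.** Suppose $\Pi$ has density $q(\theta)/|\theta|^d$, where near the origin $q$ is non-decreasing along outward rays. Then $\int f(\sqrt t\theta)\,d\Pi=\int f(u)\,q(u/\sqrt t)\,|u|^{-d}du$ is eventually non-increasing, so (8) holds. The choice $q=1/(1+\log^2|\theta|)$ also makes $F$ slowly varying. So a Cauchy prior for $\log|\theta|$, with uniform direction, gives consistency, although its density has a pole at $M_0$.

**Failure of monotonicity.** The prior with mass $j^{-2}$ at $2^{-j}$, $j\ge1$, has order zero. At $t=4^j$ we have $\kappa(t)B(t)=O(j^{-2})$. For $f$ supported in $(\frac34,\frac54)$ we have $B(t)\,T_tf=-f'(1)j^{-2}$. So (8) fails, and the score is inconsistent.

## 6 Almost Sure Consistency

We continue with the model (7).

### 6.1 The Effective Penalty

AIC selects $M_1$ when $|Z_n|^2>2d$. For regular priors of infinite order, the threshold becomes $\kappa(n)/2$.

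**Proposition 6.1.** *Let $\Pi$ be spherically symmetric, with $\kappa$ slowly varying and tending to infinity. Suppose $|z_n|^2/\kappa(n)\to w^2$, where $0\le w<\infty$. Then $h_n(z_n)$ is eventually positive if $w^2<\frac12$, and eventually negative if $w^2>\frac12$.*

*Proof.* Write $\kappa=\kappa(n)$ and $v=u/\sqrt\kappa$. By (1), for $s<\frac12$,
$$\kappa^{-1}\log\int e^{\kappa s|v|^2}e^{-|u|^2/2}d\nu_n\to-\tfrac12\log(1-2s).$$
By monotonicity the limit is infinite for $s\ge\frac12$. This limit is lower semicontinuous, finite near $0$, and differentiable and steep on its domain. By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $|v|^2$ satisfies a large deviation principle at speed $\kappa$, with rate the Legendre transform of the limit. The direction of $v$ is uniform and independent of $|v|$, so $v$ has rate $(|v|^2-1)/2-\log|v|$.

By symmetry take $z_n=|z_n|e$ for a fixed unit vector $e$. The posterior is obtained by tilting with $\exp\{\kappa(w+o(1))\,e\cdot v\}$. The exponential moment at $s=\frac14$ controls the tails, so Varadhan's lemma (ibid., Theorem 4.3.1) applies. The posterior therefore concentrates, with uniformly integrable $|v|^2$, on the maximisers of $w\,e\cdot v-|v|^2/2+\log|v|$.

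For $w=0$ these form the unit sphere, and (5) gives $\liminf h_n(z_n)/\kappa\ge1$. For $w>0$ the maximiser is $v_*e$, where $v_*=(w+\sqrt{w^2+4})/2$, and (4) gives $h_n(z_n)/\kappa\to v_*(v_*-2w)$. This has the sign of $\frac12-w^2$. ∎

**Example.** Give $\theta$ a uniform direction, and give $\log(1/|\theta|)$ the density $e^{-\psi}$, where $\psi'$ is Lipschitz and $\psi'(s)\to\infty$ as $s\to\infty$. This permits improper priors that are flat for large $|\theta|$.

Put $s=\frac12\log t$. Under $e^{-|u|^2/2}\nu_t$, the variable $x=\log|u|$ has density proportional to $\exp\{-e^{2x}/2-\psi(s-x)\}$. Integrating the derivative of this density gives $\kappa(t)=\mathrm E\,\psi'(s-x)$. For large $s$ its logarithmic derivative is at least 1 on $x\le0$, so $\mathrm E\,x^-\le1$. Also $\mathrm E\,x^+\le\frac12\log(1+\kappa)$ by Jensen's inequality. Hence
$$\kappa(t)\sim\psi'(\tfrac12\log t),$$
which is slowly varying.

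The log-normal prior $\psi(s)=2ds^2$ thus gives the BIC threshold $d\log n$, to first order.

If instead $\psi'(s)=c\log s$ for large $s$, the threshold is $(c/2)\log\log n$, of the form studied by Hannan and Quinn (1979). Under $M_0$ we have $\limsup|Z_n|^2/\log\log n=2$ almost surely. So the score is almost surely consistent for $c>4$, and not for $c<4$. For this prior, $\log\{1/F(r)\}\sim c\log(1/r)\log\log(1/r)$.

### 6.2 A Bound for All Priors

No prior, however asymmetric or irregular, improves on that constant.

**Theorem 6.2.** *If the multivariate score is almost surely consistent in the model (7), then $\Pi$ has infinite order and*
$$\liminf_{r\to0}\frac{\log\{1/F(r)\}}{\log(1/r)\,\log\log(1/r)}\ge4.\tag{14}$$
*If either condition fails then, under $M_0$, almost surely $M_1$ is selected infinitely often. The constant 4 cannot be increased.*

The last assertion follows from the example. By the Hewitt–Savage law, the event that $H_n<0$ infinitely often has probability 0 or 1, so it suffices to show that its probability is positive. Section 5.2 does this for intermediate priors. Two cases remain.

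#### 6.2.1 Order zero

We use a mixture likelihood ratio, as in Robbins (1970), and a change of measure. Represent $Z_n$ as $W_n/\sqrt n$, where $W$ is a Brownian motion with drift $\theta$, law $P_\theta$ and filtration $(\mathcal F_t)$. Let $\Pi^r$ be $\Pi$ conditioned on $|\theta|\le r$, and put
$$\ell_t(\theta)=e^{\theta\cdot W_t-t|\theta|^2/2},\qquad\Lambda_t=\int\ell_t\,d\Pi^r .$$
Let $\bar P$ be the joint law of $(\theta,W)$ when $\theta\sim\Pi^r$. Under $\bar P$, $\Lambda_t\to\infty$ almost surely. For a constant $K\ge56$, let $\tau$ be the first time that $\Lambda_t=e^{2K}$. Put $N=\lceil\tau\rceil$, $y=W_N/N$ and $z=Z_N$.

Consider the event
$$D=\{|\theta|\le r/8,\ \ N|\theta|^2\ge K,\ \ |y-\theta|\le|\theta|/11,\ \ \Lambda_N\ge1\}.$$
We can fix $K$ so that $\bar P(D^c)\le1/400$ for all small $r$, because of the following four facts.

- By (3), $\bar P(|\theta|>r/8)\to0$ as $r\to0$.
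- Since $P_0(\tau<\infty)\le e^{-2K}$, the Cauchy–Schwarz inequality gives $P_\theta(\tau\le K/|\theta|^2)\le(e^Ke^{-2K})^{1/2}$.
- By Brownian scaling, the $P_\theta$-probability that $|W_t/t-\theta|>|\theta|/11$ for some $t\ge K/|\theta|^2$ does not depend on $\theta\neq0$. It tends to zero as $K\to\infty$.
- $\bar P(\Lambda_N<1)\le\bar{\mathrm E}\Lambda_N^{-1}=P_0(\tau<\infty)\le e^{-2K}$.

The event $A=\{\bar P(D^c\mid\mathcal F_N)\le1/200\}$ then has $\bar P(A)\ge\frac12$. Almost surely on $A$ we have
$$|y|\le r/4,\qquad|z|^2\ge K/2,\qquad N\ge4/r^2,\qquad\Lambda_N\ge1,$$
and the posterior from $\Pi^r$ gives probability at most $1/200$ to $|u-z|>|z|/10$.

We now bound $\mathrm E_z|u-z|^2$ on $A$, for the posterior from the full prior $\Pi$. The region $|u|\le4|z|$ lies within $|\theta|\le r$, so it contributes at most $|z|^2/100+25|z|^2/200$. On $|u|>4|z|$ we have $|u-z|^2g_z(u)\le5e^{-|u|^2/8}$. By (3), for small $r$ this region contributes at most
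$$\frac{5B(N/4)}{F(r)\Lambda_N}\le\frac{5B(r^{-2})}{F(r)}\le10 .$$
By (5), therefore, $h_N(z)\le20-0.73|z|^2<0$ on $A$.

Finally, the strong Markov property gives $\bar{\mathrm E}\{\ell_N(\theta')\mid\mathcal F_\tau,\theta\}=\ell_\tau(\theta')e^{(N-\tau)\theta\cdot\theta'}$, so $\bar{\mathrm E}\Lambda_N\le e^{2K+r^2}$. Hence
$$P_0(H_n<0\text{ for some }n\ge4/r^2)\ge\bar{\mathrm E}(1_A/\Lambda_N)\ge\frac{\bar P(A)^2}{\bar{\mathrm E}\Lambda_N}\ge\tfrac14e^{-2K-r^2}.$$
Letting $r\to0$ settles this case.

#### 6.2.2 Infinite order

Suppose (14) fails. Then for some $c\in(0,4)$ there are arbitrarily small $r$ with $F(r)\ge r^{c\log\log(1/r)}$. Writing $S=\log r^{-2}$, and using $B(r^{-2})\ge e^{-1/2}F(r)$, we obtain arbitrarily large $S$ with
$$-2\log B(e^S)\le1+cS\log S.\tag{15}$$
Fix $p\in(\frac12,1)$, close to $\frac12$, and constants such that
$$cp^2/(1-p)<c_1<c_2<c_3<2 .$$
Let $G_t$ be the probability distribution with density proportional to $\phi L_t^p$. For each $a<1$ we have $L_t(z)\le C_{a,t}\,e^{|z|^2/2a}$. So $G_t$ has Gaussian tails, and integration by parts gives
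$$\mathrm E_{G_t}\{z\cdot(z-p\mu)\}=d,\qquad\mathrm E_{G_t}|z-p\mu|^2=d-p\,\mathrm E_{G_t}\operatorname{tr}\Sigma\le d.\tag{16}$$

*Step 1: locating $G_n$.* Define
$$I(t)=\int e^{-(1-p)t|y|^2/2}\Big\{\int e^{-t|y-\theta|^2/2}\,\Pi(d\theta)\Big\}^pdy=(2\pi/t)^{d/2}B(t)^p\int\phi L_t^p .$$
The first form shows that $I$ is log-convex. So, with $b(t)=-2tI'(t)/I(t)$, the ratio $b(t)/t$ is non-increasing. Differentiating the first form, and then using (16),
$$b(t)\ge\mathrm E_{G_t}\{(1-p)|z|^2+p|z-\mu|^2\}\ge\frac{1-p}p\big(\mathrm E_{G_t}|z|^2-2d\big).$$

Since $\log L_t$ is convex and vanishes at $0$, Jensen's inequality gives $\int\phi L_t^p\ge1$. The second form of $I$, with (15), now yields
$$\int_0^Sb(e^s)\,ds=2\log\frac{I(1)}{I(e^S)}\le(pc+o(1))\,S\log S .$$
Apply Markov's inequality, and use $b(\lceil t\rceil)\le(1+1/t)\,b(t)$. For some $\eta>0$ and all large $S$ satisfying (15), we obtain a set of $s\in[\eta S,S]$, of measure at least $\eta S$, for which $n=\lceil e^s\rceil$ satisfies
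$$\mathrm E_{G_n}|z|^2\le c_1\log S .$$
Call these $s$ and $n$ *good*.

*Step 2: the error probability at a good $n$.* Write $G=G_n$, $R_i^2=c_i\log S$, $2\alpha=1-c_1/c_2$ and $\delta=p-\frac12$. Choose $a$ with $d/a^2\le\alpha$. By Step 1 and (16), the set
$$\mathcal A=\{|z|\le R_2,\ |z-p\mu|\le a\}$$
has $G(\mathcal A)\ge\alpha$. Let $\mathcal E=\{|z|\le R_3,\ h_n(z)<0\}$.

We use the cut-off argument familiar from Liouville theorems for subharmonic functions (Yau, 1976). Let $\chi$ equal 1 for $|z|\le R_2$, equal 0 for $|z|\ge R_3$, and be linear in $|z|$ in between. Taking $f=\chi^2$ in (6), and using $4\chi|\nabla\chi||\mu|\le\delta\chi^2|\mu|^2+4|\nabla\chi|^2/\delta$, gives
$$\mathrm E_G\{\chi^2(h_n+\delta|\mu|^2)\}\le\frac4{\delta(R_3-R_2)^2}=o(1).$$

The integrand is non-negative off $\mathcal E$, and by (5) it is at least $-R_3^2$ on $\mathcal E$. On $\mathcal A\setminus\mathcal E$ it is at least $\delta$. Indeed, either $|z|>a+1$, and then $|\mu|\ge1$; or $|z|\le a+1$, and then $h_n\ge1$ by (9). Thus
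$$\delta\{\alpha-G(\mathcal E)\}-R_3^2\,G(\mathcal E)\le o(1),$$
and $G(\mathcal E)$ is at least a constant multiple of $1/\log S$.

The density $g$ of $G$ has $\log g+|z|^2/2$ convex, so $g(z+v)\ge g(z)\exp\{v\cdot\nabla\log g(z)-|v|^2/2\}$. Integrating over $v$ shows that $g\le(2\pi)^{-d/2}$. Hence $\phi\ge e^{-R_3^2/2}g$ on $\mathcal E$. Since $c_3<2$, there is $\epsilon>0$ such that, for large $S$ and all good $n$,
$$P_0(H_n<0)\ge S^{-c_3/2}G(\mathcal E)\ge S^{-1+2\epsilon}.$$

*Step 3: combining sample sizes.* Choose at least $\eta S^{1-\epsilon}/2$ good values of $s$, mutually at least $S^\epsilon$ apart. The corresponding $Z_{n_i}$ form a Gaussian Markov chain, with successive correlations $\rho_i=(n_i/n_{i+1})^{1/2}\le2e^{-S^\epsilon/2}$. The Kullback–Leibler divergence of their joint law from the product of its margins is $-\frac d2\sum_i\log(1-\rho_i^2)=o(1)$. By Pinsker's inequality, the probability of making no error at any of these times is at most
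$$(1-S^{-1+2\epsilon})^{\eta S^{1-\epsilon}/2}+o(1)\to0 .$$
Since every $n_i\ge e^{\eta S}$, errors occur infinitely often with probability 1. This completes the proof of Theorem 6.2. ∎

## 7 Regular Models

Now let $M_1$ be a parametric model with parameter $\omega=(\beta,\theta)$, and let the true value $\omega_0=(\beta_0,0)$ be an interior point. The priors are $\pi_0(\beta)\,d\beta$ under $M_0$ and $\pi_1(\beta,\theta)\,d\beta\,\Pi(d\theta)$ under $M_1$. We assume that $\pi_0,\pi_1$ are continuous and positive at the true value, and that $0$ lies in the support of $\Pi$.

A block-triangular linear reparametrisation makes the Fisher information the identity. It preserves the form of the priors and, by Section 3, the class of $\Pi$.

Put $v=\sqrt n(\omega-\omega_0)$. Let $\Lambda_n(v)$, $A_n(v)$ and $V_n(v)$ be the changes, on replacing $\omega_0$ by $\omega$, in $\log p(X^n\mid\omega)$, in $S_H(X^n,P_\omega)$ and in $\nabla_x\log p(X^n\mid\omega)$ respectively. We assume that the marginal densities can be differentiated twice under the integral sign. Then, by Section 7 of Dawid and Musio (2015a), in either model
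$$\Gamma_n:=S_H(X^n,Q)-S_H(X^n,P_{\omega_0})=\mathrm EA_n+\mathrm E|V_n-\mathrm EV_n|^2,\tag{17}$$
where the expectations are over the posterior.

We impose three conditions, verified for standard cases below.

**(R1)** For some positive definite $J$, uniformly on bounded sets and with errors $o_p(1)$,
$$\Lambda_n(v)\approx Z_n\cdot v-\tfrac12|v|^2,\qquad A_n(v)\approx v^{\mathsf T}Jv-2W_n\cdot v,\qquad V_n(v)\cdot V_n(v')\approx v^{\mathsf T}Jv'.$$
Here $(Z_n,W_n)$ converges in law to $(Z,JZ+\xi)$, with $Z$ standard normal and $\xi$ an independent centred normal vector, possibly degenerate.

**(R2)** There are $\delta,c,C>0$ and $R_n=O_p(1)$ such that, with probability tending to 1, for all $|v|\le\delta\sqrt n$ both $-\Lambda_n(v)$ and $A_n(v)$ lie between $c|v|^2-R_n$ and $C|v|^2+R_n$, and $|V_n(v)|^2\le C|v|^2$.

**(R3)** For each $\delta>0$, the integral of $(1+|A_n|+|V_n|^2)e^{\Lambda_n}$ over $|\omega-\omega_0|>\delta$, under either prior, is $O_p(e^{-c'n})$ for some $c'>0$.

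**Theorem 7.1.** *Assume (R1)–(R3). If $\Pi$ has infinite order, then $H_n\to\infty$ in probability. If $\Pi$ is intermediate, then $\limsup_n\Pr(H_n<0)>0$. In particular, if $F(r)=O(r^\epsilon)$ as $r\to0$ for some $\epsilon>0$, the multivariate score is consistent if and only if $\Pi$ has infinite order.*

*Proof.* Since $0$ is in the support of $\Pi$, we have $B(t)=e^{-o(t)}$. By (R2), the prior integral of $e^{\Lambda_n}$ is then at least $e^{-R_n-o(n)}$. By (R3), restricting the posterior to a small ball about $\omega_0$ changes (17) by $o_p(1)$. On such a ball $\pi_0$ and $\pi_1$ are bounded above and away from zero. Write $v=(a,u)$, corresponding to $(\beta,\theta)$.

Suppose $\Pi$ is intermediate, and apply Lemma 3.1 with $K>1/c$. By (R2), the integrands defining the posterior moments in (17) are bounded by $O_p(1)(1+|v|^2)e^{-c|v|^2}$. So large $|v|$ contributes negligibly, uniformly along $(n_j)$, while (R1) applies on bounded sets. Along $(n_j)$ we obtain
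$$\Gamma_n=m^{\mathsf T}Jm+2\operatorname{tr}(J\Omega)-2W_n\cdot m+o_p(1),\tag{18}$$
where $m$ and $\Omega$ are the mean and dispersion of the distribution proportional to $e^{Z_n\cdot v-|v|^2/2}\,da\,\nu(du)$. In the notation of Section 4,
$$m=(Z_{n,\beta},\ \mu(Z_{n,\theta})),\qquad\Omega=\operatorname{diag}(I,\Sigma(Z_{n,\theta})).$$

For $M_0$, the same argument gives (18) along the whole sequence, with $\mu=0$ and $\Sigma=0$. On subtracting, the terms in $Z_{n,\beta}$ cancel in the limit, and $H_{n_j}$ converges in law to
$$h_{J_{\theta\theta}}(Z_\theta)-2\,\xi_\theta\cdot\mu(Z_\theta).$$
By Lemma 4.1 the first term is negative with positive probability. Given $Z$, the second is symmetrically distributed. So the limit is negative with positive probability, and $\liminf_j\Pr(H_{n_j}<0)>0$.

Now suppose $\Pi$ has infinite order. As in Section 5.1, (R2) bounds the posterior probability of $|v|\le R$ under $M_1$ by $O_p(1)B(4Cn)/B(2Cn)=o_p(1)$. Hence $\Gamma_n\ge c\,\mathrm E|v|^2-R_n-o_p(1)\to\infty$ under $M_1$. Under $M_0$, (18) gives $\Gamma_n=O_p(1)$.

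The last assertion follows because a slowly varying $F$ cannot be $O(r^\epsilon)$. ∎

### 7.1 Independent Observations

For independent and identically distributed data, write $\ell$ and $s$ for the log-density and Hyvärinen score of one observation, and use dots for derivatives in $\omega$. Conditions (R1) and (R2) hold under the following classical assumptions near $\omega_0$.

- $\ell$ and $s$ are twice continuously differentiable in $\omega$. Their gradients are square-integrable and their Hessians have integrable envelopes.
- $\nabla_x\ell$ is continuously differentiable in $\omega$, and its derivative has a square-integrable envelope.
- The identities $\mathrm E_\omega\dot\ell=\mathrm E_\omega\dot s=0$ hold, and can be differentiated under the integral sign.
- Hyvärinen's identity $\mathrm E_{\omega_0}\{s(\omega)-s(\omega_0)\}=\mathrm E_{\omega_0}|\nabla_x\ell(\omega)-\nabla_x\ell(\omega_0)|^2$ holds.
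- The Fisher information and $J=\frac12\mathrm E\ddot s$ are non-singular.

To see this, take $Z_n=n^{-1/2}\sum_i\dot\ell(X_i)$ and $W_n=-\frac12n^{-1/2}\sum_i\dot s(X_i)$. Taylor's theorem and the uniform law of large numbers give the expansions and bounds. Hyvärinen's identity shows that the same matrix $J$ appears for $V_n$ as for $A_n$. Finally, $\operatorname{Cov}(W_n,Z_n)=-\frac12\mathrm E\,\dot s\dot\ell^{\mathsf T}=J$, so the central limit theorem gives the stated joint limit.

The uniform law of large numbers also gives (R3) for finite priors on a compact, identifiable parameter space, provided $\ell$ is continuous in $\omega$ and $\ell$, $s$ and $|\nabla_x\ell|^2$ have integrable envelopes.

### 7.2 Linear Model: Variance Unknown

Theorem 7.1 also covers (7) with unknown $\sigma$, the usual improper prior $d\beta\,d\sigma/\sigma$, and any $\Pi$ with $0$ in its support and $F(R)$ of at most polynomial growth. We treat $\log\sigma$ as a further nuisance parameter. The local assumptions of Section 7.1 are immediate.

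For (R3), put $\gamma=(\beta,\theta)$ and let $nr_n$ be the residual sum of squares. Up to an additive term that is free of the parameters and converges,
$$\Lambda_n/n=-k\log\sigma-\frac{r_n+|(X_0,X)(\gamma-\hat\gamma)|^2}{2\sigma^2},$$
where $r_n\to k\sigma_0^2$ and $\hat\gamma\to\gamma_0$. So, outside any given neighbourhood of the true value, $\Lambda_n/n\le-c$ with probability tending to 1.

Also $1+|A_n|+|V_n|^2\le O_p(n)(1+\sigma^{-4})(1+|\gamma|^2)$. For a sufficiently large fixed $n_0$, the prior integral of $(1+\sigma^{-4})(1+|\gamma|^2)e^{n_0\Lambda_n/n}$ is $O_p(1)$. The integral in (R3) is therefore $O_p(ne^{-c(n-n_0)})$, as required.

## 8 Discussion

The inconsistency found by Dawid and Musio (2015a) extends to every prior whose density behaves like a power of the distance from the smaller model, including the non-local moment priors. Nevertheless it can be removed without ordering the data. A single fixed prior, which may be improper, makes the multivariate score consistent, and the normalising constant of that prior remains irrelevant.

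The price is that the prior must carry a scale. A prior that is invariant, up to a constant, under all dilations of $\theta$ has a constant order function, and so is intermediate. For the priors of Proposition 6.1, however, a change of scale alters the selection threshold only by a factor $1+o(1)$.

Our classification is complete for the model (7) with known variance. For general regular models we have not determined which priors of order zero, if any, give consistency. Theorem 6.2 gives a necessary condition with the best constant, rather than a full description of the almost surely consistent priors. It would also be of interest to know whether the same two classes of prior arise for other homogeneous scoring rules.
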